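# Root-NT inference in partially linear time-varying coefficient spatial autoregressive panels without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-effects spatial autoregressive panel in which the spatial lag coefficient and some slopes change over time while the other slopes are constant. Tian, Wei and Wu (2024) state $\sqrt{NT}$ asymptotic normality for the constant slopes when the varying coefficients are twice continuously differentiable. We obtain the same rate and variance formula, with consistent standard errors, when the varying coefficients are arbitrary bounded sequences subject to stability and a rank condition. For light-tailed errors that are identically distributed across units, $N$ and $T$ may grow at any relative rate. For heteroskedastic errors with $2+\delta$ moments, $(\log T)^2=o(N)$ suffices. Any locally smooth slope or spatial coefficient keeps its local linear limit however rough the others are. Two impossibility theorems show that neither independence across units nor the growth restriction in the heteroskedastic case can simply be dropped.

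## 1 Introduction

Spatial autoregressive (SAR) panel models describe outcomes that spill over between units, and there is often little reason to think the spillover is stable. Sun and Malikov (2018) let the coefficients depend smoothly on covariates. Liang, Gao and Gong (2022) let the slopes be smooth functions of time, and Chang, Song and Yu (2025) do the same for the spatial coefficient. Cen, Chen and Lam (2024) replace smoothness by a prespecified basis. Guo and Qu (2020) and Xu and Yang (2020) treat period-specific coefficients by likelihood and adjusted-score methods.

Tian, Wei and Wu (2024), henceforth TWW, consider the partially linear model
$$
Y_t=\rho_tWY_t+\beta_{0,t}\mathbf 1+X_{v,t}\beta_{v,t}+X_{c,t}\beta_c+\alpha+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$
Here $Y_t\in\mathbb R^N$, $W$ is a known weight matrix, and $\alpha$ contains the fixed effects. The matrix $X_t=(X_{v,t},X_{c,t})$ has rows $x_{it}^\top$ and a fixed number of columns. TWW take the varying coefficients to be $C^2$ functions of $\tau_t=t/T$. Their Theorem 3.1 states $\sqrt{NT}$ normality of a profile two-stage least squares (2SLS) estimator of $\beta_c$. Their Theorem 3.2 gives the local linear limit for the varying coefficients.

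Smoothness excludes breaks, seasonal patterns and erratic changes. Without it, each period has its own incidental parameters, in addition to the $N$ fixed effects. The fitted spatial lag is correlated with the errors of its own period. This typically leaves a bias of order $1/N$, which dominates the standard error when $T/N\to\infty$.

We remove the smoothness assumption from the first theorem altogether, without changing the asymptotic variance. In the second theorem we keep it only for the coefficient being estimated. The method writes a weighted 2SLS score in terms of alternating multilinear forms. It then projects them onto a subspace in which the bias vanishes, or is negligible, for every value of $\rho_t$. That subspace has small relative codimension, and we show that the projection therefore costs nothing to first order.

Several ingredients have precedents.

- Moment conditions free of incidental parameters are the subject of functional differencing (Bonhomme 2012; Bonhomme and Dano 2023).
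- Higher-order orthogonal moments (Bonhomme, Jochmans and Weidner 2024; Bonhomme, Jochmans, Newey and Weidner 2026) reduce the bias, at each fixed order, to a fixed negative power of the group size. This accommodates polynomially many groups. Here a group is one spatially dependent cross-section, and there may be far more than polynomially many.
- Our constraints extend the zero-trace and zero-diagonal conditions on quadratic moments of Lee (2007) and Lin and Lee (2010). The instruments are those of Kelejian and Prucha (1998).

Section 2 constructs the estimators and Section 3 states their limit theory. Section 4 gives the impossibility results, and Section 5 concludes. Proofs are in the Appendix.

## 2 The projected 2SLS estimation

Let $M=I_N-\mathbf 1\mathbf 1^\top/N$, let $\mathbb H$ be its range, and put $G_t=W(I_N-\rho_tW)^{-1}$. For a fixed $J\ge1$ the instruments are
$$H_t=M(X_t,WX_t,\dots,W^JX_t).$$
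TWW use $J=2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and coefficient arrays, the operator norm of matrices, and the Hilbert–Schmidt norm of multilinear forms.

The estimator has two versions, matching the two regimes of Assumption 5 below. Put $\kappa=(\log NT)^2/N$ in Regime A and $\kappa=1/N$ in Regime B. Choose an integer $L$ with
$$L\to\infty,\qquad L/T\to0,\qquad \log L=o(\log\log(1/\kappa)). \tag{2}$$
One choice is $L=\lfloor\min\{\sqrt T,\log\log(1/\kappa)\}\rfloor$. Divide the periods into consecutive blocks $b=1,2,\dots$ whose lengths $|b|$ lie between $L$ and $2L$.

### 2.1 Instruments that remove the incidental parameters

The idea is easiest to see with i.i.d. errors and $Y_t=\rho_tWY_t+X_t\beta+\varepsilon_t$. If $B$ is antisymmetric, then
$$(Y_t-X_t\beta)^\top BWY_t=\varepsilon_t^\top BWY_t.$$
The right side has mean $\sigma^2\operatorname{tr}(BG_t)$. This vanishes for every $\rho_t$ if $\operatorname{tr}(BW^l)=0$ for all $l$. Forms of higher degree let us also remove $\alpha$ and recover the 2SLS variance.

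Let $R_t$ and $Z_t$ consist of two disjoint sets of columns of $\mathcal X_t=(WY_t,X_t)$. They are the regressors of interest and the nuisance regressors. Let $k$ be twice the number of columns of $Z_t$. Empty determinants equal one.

Take $t<s$ in the same block and put $\mathcal H=(H_t,H_s)$. Call the pair *retained* if
$$\lambda_{\min}(\mathcal H^\top\mathcal H/N)\ge1/L\quad\text{and}\quad\|X_t\|^2+\|X_s\|^2\le LN.$$
For a retained pair, let $P$ be the orthogonal projection on the columns of $\mathcal H$. With $d=L^{k+2}$, define
$$w(x)=1-(1-x/L^{k+1})^d=\sum_{j=1}^dc_jx^j.$$
For $v,\xi\in\mathbb H$ and $N\times k$ matrices $a_l,\tilde a_l$ with columns in $\mathbb H$, set
$$
F_j(v,a_1,\xi,\tilde a_1,a_2,\tilde a_2,\dots,a_j,\tilde a_j)=\det\{(v,a_1)^\top P(\xi,\tilde a_1)\}\prod_{l=2}^j\det(a_l^\top P\tilde a_l).
$$
This form is multilinear in $D_j=2kj+2$ vectors and alternating in the first $k+1$.

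Write $F_j[v,\xi,z]$ for its value when all the matrices equal $z$. The Schur complement formula gives
$$
\sum_jc_jF_j[v,\xi,z]=w(\det z^\top Pz)\,v^\top P_z\xi,\qquad P_z=P-Pz(z^\top Pz)^+z^\top P. \tag{3}
$$
Both sides vanish when $z^\top Pz$ is singular. Thus (3) is a weighted 2SLS score.

Let $e_i$ be the coordinate vectors, $f_{il}=MW^le_i$, and $\ell=LD_d\lceil\log NT\rceil$. Let $\mathcal A_D$ be the space of $D$-linear forms on $\mathbb H$ that alternate in their first $k+1$ arguments. Define the nonrandom subspace $\mathcal V_D\subset\mathcal A_D$ by the following conditions.

- **Regime A.** The form vanishes whenever two of its arguments are $f_{il}$ and $f_{il'}$, with the same $i$ and $0\le l,l'\le\ell$.
- **Regime B.** Take any nonempty $S\subset\{2,\dots,D\}$ and any $(l_a)_{a\in S}\in\{0,\dots,N-1\}^S$. Insert $f_{i0}$ in position 1 and $f_{il_a}$ in each position $a\in S$, and sum over $i$. The resulting form in the remaining arguments is zero.

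Let $\tilde F_j$ be the orthogonal projection of $F_j$ on $\mathcal V_{D_j}$.

Now put $z=M(Z_t,Z_s)/\sqrt N$. For each column $\xi$ of $M(R_t-R_s)/\sqrt N$, the corresponding column of $A_{ts}$ is the vector $a\in\mathbb H$ satisfying
$$v^\top a=\sqrt N\sum_jc_j\tilde F_j[v,\xi,z]\quad\text{for all }v\in\mathbb H. \tag{4}$$
Set $A_{ts}=0$ for pairs that are not retained. Finally, set $A_{st}=-A_{ts}$, $A_{tt}=0$, and $A_t=|b|^{-1}\sum_{s\in b}A_{ts}$ for $t\in b$. Alternation and antisymmetry give the identities
$$A_t^\top(\mathbf 1,Z_t)=0,\qquad\sum_{t\in b}A_t=0. \tag{5}$$

### 2.2 Estimation of the coefficients

For the constant coefficients, take $R_t=X_{c,t}$ and $Z_t=(WY_t,X_{v,t})$. Define
$$
\hat\Sigma=\frac1{NT}\sum_tA_t^\top X_{c,t},\qquad
\hat\beta_c=\hat\Sigma^{-1}\frac1{NT}\sum_tA_t^\top Y_t,\qquad
\hat\Omega=\frac1{NT}\sum_b\hat g_b\hat g_b^\top,
$$
where $\hat g_b=\sum_{t\in b}A_t^\top(Y_t-X_{c,t}\hat\beta_c)$.

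For the varying coefficients, let $R_t$ consist of any chosen columns of $(WY_t,X_{v,t})$, with coefficient vector $\theta_t$. Let $Z_t$ consist of the remaining columns of that matrix, and build $A_t$ accordingly. Put $u_t=(\tau_t-\tau_0)/h$, and let $\bar u_b$ be its value at the first period of block $b$. For a kernel $K$, let $\hat\theta(\tau_0)$ be the $\theta$-component of the solution $(\theta,\vartheta)$ of
$$
\sum_bK(\bar u_b)\binom1{\bar u_b}\otimes\sum_{t\in b}A_t^\top\{Y_t-X_{c,t}\hat\beta_c-R_t(\theta+u_t\vartheta)\}=0. \tag{6}
$$

## 3 Asymptotic properties

All limits are as $N,T\to\infty$. Coefficients and distributions may depend on $(N,T)$, but the constants in the assumptions may not. Let $\mathcal F$ be the $\sigma$-field generated by the covariates and $\alpha$, and write $\beta_t=(\beta_{v,t}^\top,\beta_c^\top)^\top$.

**Assumption 1.** The coefficients and $W$ are nonrandom, with $|\beta_{0,t}|+\|\beta_t\|+\|W\|\le C$. For $\bar\rho=\max_t|\rho_t|$ and some $r\in(0,1)$, we have $\bar\rho^{\,l}\|W^l\|\le Cr^l$ for all $l\ge0$.

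**Assumption 2.** The series $(x_{it})_t$ are independent over $i$, with $Ex_{it}=0$, $E\|x_{it}\|^4\le C$ and $\sum_s\|Ex_{it}x_{is}^\top\|\le C$. The fixed effects may depend on the covariates in any way, and $P(\|\alpha\|^2\le CN)\to1$.

**Assumption 3.** Given $\mathcal F$, the series $(\varepsilon_{it})_t$ are independent over $i$ and centered, with absolute moments of order $2+\delta$ at most $C$. Their conditional strong mixing coefficients are at most $Cl^{-\lambda}$ at lag $l$, where $\delta>0$ and $\lambda>(2+\delta)/\delta$.

**Assumption 4.** Let $Q_t=N^{-1}EH_t^\top H_t$ and $\Pi_t=N^{-1}E\{H_t^\top(G_tX_t\beta_t,X_t)\}$. The eigenvalues of $Q_t$ and of $\Pi_t^\top Q_t^{-1}\Pi_t$ are at least $c>0$.

**Assumption 5.** One of the following holds, and the matching estimator is used with $L$ as in (2).

- **Regime A:** $(\log T)^2/N\to0$.
- **Regime B:** given $\mathcal F$, the series $(\varepsilon_{it})_t$ have the same law for all $i$, and $E(|\varepsilon_{it}|^n\mid\mathcal F)^{1/n}\le Cn^C$ for all $n\ge2$. The relative size of $N$ and $T$ is unrestricted.

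Nothing links the varying coefficients of different periods. The stability condition in Assumption 1 is not listed by TWW. It holds if $\bar\rho\le r<1$ and $W$ is a row-standardized symmetric adjacency matrix with comparable degrees, because then $\|W^l\|^2$ is at most the ratio of the largest to the smallest degree. This covers rook and queen matrices.

TWW place their stationarity and rank conditions on the estimated first stage. We read them as conditions on its population counterpart $H_tQ_t^{-1}\Pi_t$. Let $R_t^*$ and $Z_t^*$ be the columns of this matrix that correspond to $R_t$ and $Z_t$, and put
$$
U_t=R_t^*-Z_t^*(EZ_t^{*\top}Z_t^*)^{-1}EZ_t^{*\top}R_t^*,\qquad\Sigma_t=N^{-1}EU_t^\top U_t.
$$

By the *stationary case* we mean that two further conditions hold. First, the errors are independent of $\mathcal F$ and have a fixed common autocovariance function $c_\varepsilon(l)$. Second, for each $l$, $N^{-1}EU_t^\top U_{t+l}\to\Gamma(l)$ uniformly in $t$. In that case write
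$$V=\Gamma(0)^{-1}\Big\{\sum_{l=-\infty}^\infty c_\varepsilon(l)\Gamma(l)\Big\}\Gamma(0)^{-1}.$$

**Theorem 3.1.** *Let Assumptions 1–5 hold, with $R_t=X_{c,t}$ and $Z_t=(WY_t,X_{v,t})$. Put $\Sigma=T^{-1}\sum_t\Sigma_t$ and $\Omega=(NT)^{-1}\operatorname{Var}(\sum_tU_t^\top\varepsilon_t\mid\mathcal F)$. Then*
$$\sqrt{NT}(\hat\beta_c-\beta_c)=\Sigma^{-1}\frac1{\sqrt{NT}}\sum_tU_t^\top\varepsilon_t+o_P(1)=O_P(1),$$
*and $\hat\Sigma-\Sigma$ and $\hat\Omega-\Omega$ are $o_P(1)$. If $P(\lambda_{\min}(\Omega)\ge c)\to1$, then*
$$\sqrt{NT}\,\hat\Omega^{-1/2}\hat\Sigma(\hat\beta_c-\beta_c)\xrightarrow{d}N(0,I).$$
*In the stationary case, $\sqrt{NT}(\hat\beta_c-\beta_c)\xrightarrow{d}N(0,V)$.*

For $J=2$, substituting the definition of $U_t$ into $\Gamma(l)$ turns $V$ into the matrix $\Sigma^{-1}\Omega_\varepsilon\Sigma^{-1}$ of TWW's Theorem 3.1. In Regime B, the proof also shows that the estimating equation is exactly unbiased in finite samples.

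For the next result, let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. Put $\mu_2=\int u^2K(u)\,du$, $\nu_0=\int K^2(u)\,du$, and
$$
\Lambda=\frac1{Th}\sum_tK(u_t)\begin{pmatrix}1&u_t\\u_t&u_t^2\end{pmatrix}\otimes\Sigma_t,\qquad
\Phi_t=K(u_t)(I,0)\Lambda^{-1}(I,u_tI)^\top.
$$

**Theorem 3.2.** *Let Assumptions 1–5 hold, with $R_t$ and $Z_t$ as in (6). Suppose that $\theta_t=\theta(\tau_t)$ on a neighborhood of $\tau_0\in(0,1)$, for a fixed $C^2$ function $\theta$. Let $h\to0$ and $L/(Th)\to0$, and put*
$$
b_h=\frac1{2Th}\sum_tu_t^2\Phi_t\Sigma_t\theta''(\tau_0),\qquad
V_h=\frac1{NTh}\operatorname{Var}\Big(\sum_t\Phi_tU_t^\top\varepsilon_t\,\Big|\,\mathcal F\Big).
$$
*If $P(\lambda_{\min}(V_h)\ge c)\to1$, then*
$$\sqrt{NTh}\,V_h^{-1/2}\{\hat\theta(\tau_0)-\theta(\tau_0)-h^2b_h+o_P(h^2)\}\xrightarrow{d}N(0,I).$$
*In the stationary case,*
$$\sqrt{NTh}\{\hat\theta(\tau_0)-\theta(\tau_0)-\tfrac12\mu_2h^2\theta''(\tau_0)+o_P(h^2)\}\xrightarrow{d}N(0,\nu_0V).$$

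With $R_t=(WY_t,X_{v,t})$, this is the limit in TWW's Theorem 3.2, apart from the intercept, which we leave unrestricted and do not estimate. With a smaller $R_t$, the coefficients of $Z_t$ need no smoothness at all.

## 4 Limits to inference without smoothness

Consider the submodel
$$Y_t=\rho_tWY_t+x_t\beta+\varepsilon_t,\qquad|\rho_t|\le\tfrac12,\quad1\le\beta\le2. \tag{7}$$
The $x_{it}$ are independent uniform signs, the pairs $(x_t,\varepsilon_t)$ are independent over $t$, and $E(\varepsilon_t\mid x_t)=0$.

Let $W$ be a permutation matrix with zero diagonal and take $J=1$. Then $Q_t=I+O(1/N)$ and
$$\det\Pi_t=-\beta N^{-1}\operatorname{tr}(I-\rho_tW)^{-1}+O(1/N).$$
The normalized trace is at least $2/3$, so Assumptions 1, 2 and 4 hold for large $N$.

**Theorem 4.1.** *Let $N\ge4$ be even and let $W$ match the units in pairs. Let $\mathcal P_1$ contain the laws (7) for which $\operatorname{Var}(\varepsilon_t\mid x_t)$ has eigenvalues in $[1,4]$ and off-diagonal entries at most $2/N$ in absolute value. For every $T$ and every estimator $\hat\beta$,*
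$$\sup_{P\in\mathcal P_1}P\{|\hat\beta-\beta|\ge1/(2N)\}\ge\tfrac12.$$

Thus correlations of order $1/N$ between units already rule out uniform $\sqrt{NT}$-consistency when $T/N\to\infty$.

**Theorem 4.2.** *Let $We_i=e_{i+1}$, with indices modulo $N$. Let $\mathcal P_2$ contain the laws (7) under which, given $x_t$, the $\varepsilon_{it}$ are independent, have variances in $[1,6]$, and have absolute moments of order $5/2$ at most twice that of Student's $t_3$ law. For every fixed $N\ge3$ and $K_0>0$,*
$$\liminf_{T\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P_2}P\{\sqrt{NT}|\hat\beta-\beta|\ge K_0\}\ge\tfrac12.$$

The class $\mathcal P_2$ satisfies Assumption 3. Taking $K_0=N$ gives a sequence $T_N$ such that no estimator is uniformly $\sqrt{NT}$-consistent along $T\ge T_N$. Hence Assumption 5 cannot be deleted from Theorem 3.1, whatever estimator is used.

## 5 Conclusion

Under Assumptions 1–5, the constant slopes in (1) can be estimated at the rate $\sqrt{NT}$, with the variance formula of the smooth model, when the other coefficients have no regularity in time.

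These are attainability results. The forms involved have high order, and we make no claim about computational cost or small-sample accuracy. Nor do we claim semiparametric efficiency. Theorem 4.2 shows that Regime A needs some bound on $T$, but the exact threshold remains open.

## Appendix. Proof of the main results

Write $C_L$ for any nonrandom quantity bounded by $\exp(L^C)$ for some constant $C$. By (2), $C_L\kappa\to0$ and $C_L/N\to0$. Note that $\sum_j|c_j|\le2^d\le C_L$.

Replacing $\alpha$ by zero on an $\mathcal F$-event of vanishing probability, we may assume $\|\alpha\|^2\le CN$. A subscript $\mathcal F$ denotes conditioning. A bar on $\mathcal X_t$, $R_t$, $z$ or $\xi$ denotes its conditional mean. Let $1_{ts}$ indicate that a pair is retained.

We use two published inequalities.

- **Davydov (1968).** If $a$ is the strong mixing coefficient between $\zeta$ and $\zeta'$, then $|\operatorname{Cov}(\zeta,\zeta')|\le Ca^{\delta/(2+\delta)}\|\zeta\|_{L^{2+\delta}}\|\zeta'\|_{L^{2+\delta}}$.
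- **Shao and Yu (1996, Theorem 4.1).** Let a centered sequence have mixing coefficients at most $Cl^{-\lambda}$. If $2<p_0<p_1$ and $\lambda\ge p_0p_1/\{2(p_1-p_0)\}$, then $E|\sum_{t\le n}\zeta_t|^{p_0}\le C'n^{p_0/2}\max_t\|\zeta_t\|_{L^{p_1}}^{p_0}$. The constant $C'$ depends only on $C,\lambda,p_0,p_1$.

Assumption 3 permits $p_1=2+\delta$ with some $p_0\in(2,4)$. Put $\lambda_0=\lambda\delta/(2+\delta)>1$. The first inequality gives, for $\mathcal F$-measurable vectors $a_t$,
$$
|\operatorname{Cov}_{\mathcal F}(\varepsilon_{it},\varepsilon_{is})|\le C(1+|t-s|)^{-\lambda_0},\qquad
E_{\mathcal F}\Big(\sum_ta_t^\top\varepsilon_t\Big)^2\le C\sum_t\|a_t\|^2. \tag{A.1}
$$

Assumptions 1, 2 and 4 imply $\|G_t\|\le C$ and $cI\le\Sigma_t\le CI$. They also imply $U_t=H_tB_t$ with $B_t$ nonrandom and bounded. Each entry of $H_t$ is a linear combination of independent centered variables whose squared weights have bounded sum. Hence the rows of $U_t$ satisfy $E\|U_{it}\|^4\le C$.

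**Lemma 1.** *Let $\mathbf H_b$ be the matrix formed by placing $H_t$, $t\in b$, side by side. Then $E\|\mathbf H_b\|^2\le CN$. Draw $(t,s)$ uniformly from the ordered pairs of distinct periods in $b$, independently of the data. Uniformly in $b$, the following tend to zero in $L^1$:*
$$N^{-1}H_t^\top H_t-Q_t,\quad N^{-1}H_s^\top H_t,\quad N^{-1}H_t^\top\bar{\mathcal X}_t-\Pi_t,\quad N^{-1}H_s^\top\bar{\mathcal X}_t.$$

**Proof.** Fix any $t,s$, possibly equal. Let $x$ and $\tilde x$ be columns of $X_t$ and $X_s$, and let $B$ be nonrandom with $\|B\|\le C$. Independence over units gives
$$\operatorname{Var}(x^\top B\tilde x)\le C\operatorname{tr}(B^\top B)\le CN,\qquad|Ex^\top B\tilde x|\le CN\gamma_{ts}, \tag{A.2}$$
where $\gamma_{ts}=N^{-1}\sum_i\|Ex_{it}x_{is}^\top\|$ is symmetric and has bounded row sums.

Thus $E\mathbf H_b^\top\mathbf H_b/N$ has bounded norm, and the fluctuation around it has expected norm $O(L/\sqrt N)$. This proves the first claim. The average of $\gamma_{ts}$ over distinct pairs is $O(1/L)$, so (A.2) also handles every term that is quadratic in the covariates.

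The first column of $\bar{\mathcal X}_t$ is $G_t(X_t\beta_t+\beta_{0,t}\mathbf 1+\alpha)$. It remains to treat $G_ta$ for $a\in\{\mathbf 1,\alpha\}$. Expanding $G_t$ and using Minkowski's inequality,
$$
\Big(\sum_{s\in b}\max_t\|H_s^\top G_ta\|^2\Big)^{1/2}\le\sum_{l\ge0}\bar\rho^{\,l}\|\mathbf H_b^\top W^{l+1}a\|\le C\sqrt N\|\mathbf H_b\|.
$$
So for the random pair, both $N^{-1}H_s^\top G_ta$ and $N^{-1}H_t^\top G_ta$ have mean square $O(1/L)$. ∎

**Lemma 2.** *Uniformly in $j\le d$ and in the pair, $\|\tilde F_j\|\le\|F_j\|\le C_L$ and $E\,1_{ts}\|F_j-\tilde F_j\|^2\le C_L\kappa$.*

**Proof.** Write $D=D_j$ and identify forms with tensors. Expanding the determinants writes $F_j$ as a signed sum of at most $C_L$ copies of $P^{\otimes D/2}$ with permuted positions. Since $P$ has bounded rank, the first claim follows.

The difference $F_j-\tilde F_j$ is the projection of $F_j$ on the nonrandom space $\mathcal S=\mathcal A_D\cap\mathcal V_D^\perp$. Its dimension is at most the number of scalar constraints defining $\mathcal V_D$. That number is at most
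$$D^2N(\ell+1)^2N^{D-2}\ \text{ in Regime A},\qquad\sum_SN^{|S|}N^{D-1-|S|}\le2^DN^{D-1}\ \text{ in Regime B}.$$
In both regimes $\dim\mathcal S\le C_L\kappa N^D$.

Now substitute $P=N^{-1}\mathcal H(\mathcal H^\top\mathcal H/N)^{-1}\mathcal H^\top$. For a retained pair, $F_j$ becomes a linear combination, with random coefficients bounded by $C_L$, of at most $C_L$ tensors
$$N^{-D/2}\mathcal L(x^{(1)}\otimes\dots\otimes x^{(D)}).$$
Each $x^{(a)}$ is a column of $X_t$ or $X_s$. Each $\mathcal L$ is a tensor product of matrices $MW^l$ with $l\le J$, so it is nonrandom and has operator norm at most $C_L$. It suffices to bound the projection of one such tensor.

Split $x^{(1)}\otimes\dots\otimes x^{(D)}=\mathcal O+\mathcal D$, where $\mathcal O$ keeps the entries whose indices are all distinct. Then
$$E\,1_{ts}\|\mathcal D\|^2\le(LN)^{D-2}\sum_{a<a'}\sum_iE(x_i^{(a)}x_i^{(a')})^2\le C_LN^{D-1}.$$
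The product of two entries of $\mathcal O$ has mean zero unless their index sets agree. Hence $E\langle g,\mathcal O\rangle^2\le D!\,C^D\|g\|^2$ for every nonrandom tensor $g$. Apply this to $g=\mathcal L^\top g'$, with $g'$ running through an orthonormal basis of $\mathcal S$. The projection of $\mathcal L\mathcal O$ on $\mathcal S$ then has mean square at most $C_L\dim\mathcal S$. Dividing by $N^D$ and using $1/N\le\kappa$ completes the proof. ∎

Define $\bar A_{ts}$ and $\bar A_t$ by putting $\bar\xi,\bar z$ in place of $\xi,z$ in (4). They are $\mathcal F$-measurable.

**Lemma 3.** $\max_b|b|^{-1}\sum_{t\in b}E\|\bar A_t-U_t\|^2=o(N)$.

**Proof.** For a retained pair, $\bar\xi$ and the columns of $\bar z$ have norm at most $C\sqrt L$. By (3) and Lemma 2,
$$E\|\bar A_{ts}-A_{ts}^0\|^2\le NC_L\kappa,\qquad A_{ts}^0=1_{ts}\,w(\det\bar z^\top P\bar z)\,P_{\bar z}(\bar R_t-\bar R_s).$$
For a retained pair and large $L$, the determinant lies in $[0,L^{k+1}]$. On that interval $1-e^{-Lx}\le w(x)\le1$. In particular, $N^{-1}\|A_{ts}^0-(U_t-U_s)\|^2$ is bounded in $L^2$.

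Draw $(t,s)$ as in Lemma 1. That lemma and Assumption 4 show that, with probability tending to one, the pair is retained and the determinant exceeds a positive constant. So the scalar weight in $A_{ts}^0$ tends to one in probability.

Also $P_{\bar z}(\bar R_t-\bar R_s)=\mathcal H\hat B$, where $\hat B$ is a rational function of $\mathcal H^\top\mathcal H/N$ and $\mathcal H^\top(\bar{\mathcal X}_t,\bar{\mathcal X}_s)/N$. These two matrices are within $o_P(1)$ of $\operatorname{diag}(Q_t,Q_s)$ and $\operatorname{diag}(\Pi_t,\Pi_s)$. At the latter values the function equals $(B_t^\top,-B_s^\top)^\top$, and by Assumption 4 it is uniformly continuous near them.

Thus $N^{-1}\|A_{ts}^0-(U_t-U_s)\|^2\to0$ in probability, and hence in mean, uniformly in $b$. Finally,
$$\bar A_t-U_t=\frac1{|b|}\sum_{s\in b}\{\bar A_{ts}-(U_t-U_s)\}-\frac1{|b|}\sum_{s\in b}H_sB_s.$$
Jensen's inequality handles the first term. The second has mean square at most $CE\|\mathbf H_b\|^2/|b|\le CN/L$. ∎

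**Lemma 4.** *Let $g=\sum a_{i_1\dots i_n}\varepsilon_{i_1t_1}\cdots\varepsilon_{i_nt_n}$, where $1\le n\le D_d$, the fixed times $t_1,\dots,t_n$ lie in block $b$, and $a$ is $\mathcal F$-measurable. In Regime A, suppose that $a$ vanishes whenever two indices coincide. Define $g'$ likewise from $a',n',b'$. Then*
$$E_{\mathcal F}g^2\le C_LN^{\lfloor n/2\rfloor}\|a\|^2,$$
$$|\operatorname{Cov}_{\mathcal F}(g,g')|\le C_L(1+|b-b'|)^{-\lambda_0}\big(N^{\lfloor(n-1)/2\rfloor}\|a\|^2\big)^{1/2}\big(N^{\lfloor(n'-1)/2\rfloor}\|a'\|^2\big)^{1/2}.$$

**Proof.** Work given $\mathcal F$. Split the sum according to the partition of $\{1,\dots,n\}$ that records which indices coincide. In Regime A only the partition into singletons occurs.

Each cell of the partition contributes a monomial in the errors of one unit, with $L^{2+\delta}$ norm at most $C_L$. Write each monomial as its mean plus a centered variable and multiply out. Singleton cells have mean zero.

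This writes $g$ as a sum of at most $C_L$ terms. In a given term, $\nu$ cells of size at least two are replaced by their means, and $m$ cells are centered. Summing over the indices of the first $\nu$ cells puts the term in the form
$$\sum_{i_1,\dots,i_m\ \text{distinct}}\tilde a_{i_1\dots i_m}\zeta^{(1)}_{i_1}\cdots\zeta^{(m)}_{i_m},\qquad\|\tilde a\|^2\le C_LN^\nu\|a\|^2,$$
by the Cauchy–Schwarz inequality. Here $\zeta^{(l)}_i$ is a centered function of the errors of unit $i$ in block $b$. Always $\nu\le\lfloor n/2\rfloor$. If the term is not constant, then $m\ge1$ and $\nu\le\lfloor(n-1)/2\rfloor$.

In the covariance of two nonconstant terms, only tuples with the same index set contribute. Each such pair of tuples gives a product of $m$ within-unit covariances. Bound one factor by Davydov's inequality and the rest by their moments. Summing over the $m!$ matchings gives at most $C_L(1+|b-b'|)^{-\lambda_0}\|\tilde a\|\|\tilde a'\|$. Both claims follow. ∎

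**Lemma 5.** *Let $\mathcal T$ be a nonempty, nonrandom union of consecutive blocks, and let $\omega_b$ be bounded nonrandom numbers. Put $\Delta_b=\sum_{t\in b}(A_t-U_t)^\top\varepsilon_t$. With all sums restricted to $\mathcal T$,*
$$\sum_t\|A_t-U_t\|^2+\sum_b\|\Delta_b\|^2+\Big\|\sum_b\omega_b\Delta_b\Big\|^2=o_P(N|\mathcal T|), \tag{A.3}$$
$$\sum_t\|N^{-1}A_t^\top R_t-\Sigma_t\|=o_P(|\mathcal T|). \tag{A.4}$$

**Proof.** By Lemma 3 and (A.1), (A.3) holds with $\bar A_t$ in place of $A_t$. We therefore study $A_t-\bar A_t$, one column at a time.

*Step 1: truncation.* The vector $\xi$ and each column of $z$ equal their conditional mean plus a signed sum of at most two noise terms, $N^{-1/2}MG_t\varepsilon_t$ and $N^{-1/2}MG_s\varepsilon_s$.

In Regime A, replace $G_t$ in these noise terms by $G_t^\flat=\sum_{l<\ell}\rho_t^lW^{l+1}$, and likewise for $G_s$. Call the resulting instruments $A^\flat$. We have $\|G_t-G_t^\flat\|\le Cr^\ell$. The event $\max_t\|\varepsilon_t\|\le NT$ has probability at least $1-C/(NT)$. On that event, multilinearity and the choice of $\ell$ give
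$$\max_{t,s}\|A_{ts}-A_{ts}^\flat\|\le C_L(NT)^{D_d}r^\ell=o((NT)^{-3}).$$
So this replacement does not affect (A.3). In Regime B, put $G_t^\flat=G_t$ and $A^\flat=A$.

*Step 2: variances.* Let $g_{ts}=(A_{ts}^\flat-\bar A_{ts})^\top(\varepsilon_t-\varepsilon_s)$. Expand (4) multilinearly, with $v=M(\varepsilon_t-\varepsilon_s)$. Then $g_{ts}$ is a sum of at most $C_L$ expressions of the type in Lemma 4.

A term with $n-1\ge1$ noise arguments besides $v$ has degree $n$. It carries the factor $\sqrt N\,N^{-(n-1)/2}$, so its array satisfies $\|a\|^2\le C_LN^{2-n}$. In Regime A the array vanishes on coinciding indices, because $Me_i=f_{i0}$ and $MG_t^\flat e_i\in\operatorname{span}(f_{i1},\dots,f_{i\ell})$.

Similarly, the coordinates of $A_{ts}^\flat-\bar A_{ts}$ are sums of such expressions of degree $n-1$. Their squared array norms, summed over coordinates, are at most $C_LN^{2-n}$.

Since $2-n+\lfloor(n-1)/2\rfloor\le0$ for $n\ge2$, Lemma 4 yields
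$$E_{\mathcal F}\|A_{ts}^\flat-\bar A_{ts}\|^2\le C_L,\qquad|\operatorname{Cov}_{\mathcal F}(g_{ts},g_{t's'})|\le C_L(1+|b-b'|)^{-\lambda_0} \tag{A.5}$$
for $t,s\in b$ and $t',s'\in b'$.

*Step 3: means.* We claim that $E_{\mathcal F}g_{ts}=0$. In Regime A, every monomial in Step 2 involves distinct units, so the claim is immediate.

In Regime B, it suffices to show $E_{\mathcal F}\tilde F_j(\zeta_1,\dots,\zeta_D)=0$. Here $\zeta_1=M(\varepsilon_t-\varepsilon_s)$ and the other $\zeta_a$ are the arguments in (4). Use the moment–cumulant formula, grouped by the cell containing position 1:
$$
E_{\mathcal F}\bigotimes_{a=1}^D\zeta_a=\sum_{S\subset\{2,\dots,D\}}\operatorname{cum}_{\mathcal F}\big(\zeta_1,(\zeta_a)_{a\in S}\big)\otimes E_{\mathcal F}\bigotimes_{a\notin S\cup\{1\}}\zeta_a,
$$
with factors returned to their original positions. The term $S=\emptyset$ is zero.

For $S\ne\emptyset$, conditional means drop out of the cumulant, and so do cumulants involving different units. The within-unit cumulants do not depend on $i$. The cumulant tensor is therefore a linear combination of tensors
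$$\sum_if_{i0}\otimes\bigotimes_{a\in S}MG_{t_a}e_i,\qquad t_a\in\{t,s\}.$$
By the Cayley–Hamilton theorem, each $G_{t_a}$ is a polynomial in $W$ of degree below $N$. The Regime B constraints thus make $\tilde F_j$ vanish on every term.

*Step 4: summation.* Antisymmetry gives
$$\sum_{t\in b}(A_t^\flat-\bar A_t)^\top\varepsilon_t=|b|^{-1}\sum_{t<s\text{ in }b}g_{ts}.$$
By (A.5), Step 3 and $\lambda_0>1$, the three quantities in (A.3), computed for $A^\flat-\bar A$, have expectation at most $C_L|\mathcal T|=o(N|\mathcal T|)$. This proves (A.3).

For (A.4), note that $E\|R_t\|^2\le CN$. By (A.3) and the Cauchy–Schwarz inequality, we may replace $A_t$ by $U_t$. Let $\Pi_{R,t}$ denote the columns of $\Pi_t$ belonging to $R_t$. Then
$$N^{-1}U_t^\top R_t-\Sigma_t=B_t^\top(N^{-1}H_t^\top R_t-\Pi_{R,t}).$$
Lemma 1 and $E\|H_t^\top G_t\varepsilon_t\|^2\le CN$ finish the proof. ∎

**Lemma 6.** *(i) Let $\mathcal T$ be as in Lemma 5 and let $\Phi_t$ be any bounded nonrandom matrices. Put $S=(N|\mathcal T|)^{-1/2}\sum_{t\in\mathcal T}\Phi_tU_t^\top\varepsilon_t$ and $\Omega_S=\operatorname{Var}_{\mathcal F}S$. Both are $O_P(1)$. If $P(\lambda_{\min}(\Omega_S)\ge c)\to1$, then $\Omega_S^{-1/2}S\xrightarrow dN(0,I)$. If $\Omega_S$ converges in probability to a constant $\Omega_0$, then $S\xrightarrow dN(0,\Omega_0)$.*

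*(ii) With $s_b=\sum_{t\in b}U_t^\top\varepsilon_t$, we have $(NT)^{-1}\sum_bs_bs_b^\top-\Omega=o_P(1)$.*

**Proof.** (i) Boundedness follows from (A.1). Write $S=N^{-1/2}\sum_i\eta_i$, where the $\eta_i$ are independent given $\mathcal F$. Split each $U_{it}$ according to whether $\|U_{it}\|\le K_0$.

By (A.1) and the fourth-moment bound, the large parts contribute a term to $\eta_i$ with mean square at most $C/K_0^2$. By the Shao–Yu inequality, the bounded parts contribute a term with $p_0$-th moment at most $CK_0^{p_0}$. Hence the $\|\eta_i\|^2$ are uniformly integrable, and the conditional Lindeberg sums tend to zero in mean. The Lindeberg–Feller theorem, applied conditionally along almost surely convergent subsequences, gives both limits.

(ii) It suffices to treat scalar linear combinations. The same truncation changes both terms by at most $C/K_0$ in $L^1$, so we may take $U_{it}$ bounded. Work given $\mathcal F$ and write $s_b=\sum_is_{ib}$.

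By (A.1), the mean of $(NT)^{-1}\sum_bs_b^2$ differs from $\Omega$ by at most $C\sum_{l\ge1}\min(1,l/L)l^{-\lambda_0}$, which tends to zero.

The variables $T^{-1}\sum_bs_{ib}^2$ are independent over $i$. They are bounded in $L^{p_0/2}$ by the Minkowski and Shao–Yu inequalities, so their centered average tends to zero in probability.

The remaining part, $(NT)^{-1}\sum_b\sum_{i\ne i'}s_{ib}s_{i'b}$, has mean zero. Since $\sum_{b'}\max_i|\operatorname{Cov}_{\mathcal F}(s_{ib},s_{ib'})|\le CL$, its variance is at most
$$CT^{-2}\sum_{b,b'}\max_i\operatorname{Cov}_{\mathcal F}(s_{ib},s_{ib'})^2\le CL/T\to0.\qquad∎$$

**Proof of Theorem 3.1.** By (1) and (5), every block satisfies
$$\sum_{t\in b}A_t^\top(Y_t-X_{c,t}\beta_c)=\sum_{t\in b}A_t^\top\varepsilon_t.$$
Lemma 5 gives $\hat\Sigma=\Sigma+o_P(1)$, where $\Sigma\ge cI$, and then the stated expansion. Lemma 6(i) gives the rate.

Put $\Psi_b=\sum_{t\in b}A_t^\top X_{c,t}$, so that $\hat g_b-s_b=\Delta_b-\Psi_b(\hat\beta_c-\beta_c)$. By (A.4),
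$$\sum_b\|\Psi_b\|^2\le2\Big(\sum_t\|A_t^\top X_{c,t}-N\Sigma_t\|\Big)^2+CN^2TL=o_P(N^2T^2).$$
With (A.3), this gives $\sum_b\|\hat g_b-s_b\|^2=o_P(NT)$. Lemma 6(ii) and the Cauchy–Schwarz inequality yield $\hat\Omega-\Omega=o_P(1)$. The studentized limit follows from Lemma 6(i).

In the stationary case, $\Omega=T^{-1}\sum_{t,s}c_\varepsilon(s-t)U_t^\top U_s/N$. By (A.2), each $U_t^\top U_s/N$ is within $O(N^{-1/2})$ of its bounded mean in $L^1$. Since $c_\varepsilon$ is absolutely summable, $\Omega\to\sum_lc_\varepsilon(l)\Gamma(l)$ in probability. Also $\Sigma\to\Gamma(0)$, and Lemma 6(i) gives the last claim. ∎

**Proof of Theorem 3.2.** Let $\mathcal T$ be the union of the blocks that meet $\{t:|u_t|\le1\}$, so that $|\mathcal T|/(Th)\to2$. Uniformly for $t\in b\subset\mathcal T$,
$$K(\bar u_b)(1,\bar u_b)-K(u_t)(1,u_t)=O(L/(Th))=o(1).$$
By (A.4), the coefficient matrix of (6), divided by $NTh$, equals $\Lambda+o_P(1)$. Since $cI\le\Sigma_t\le CI$ and $K\ge0$, the eigenvalues of $\Lambda$ are eventually bounded away from zero and infinity.

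Evaluate (6) at $(\theta(\tau_0),h\theta'(\tau_0))$. By (5) and Taylor's theorem, the expression in braces may be replaced by
$$\varepsilon_t+R_t\{\tfrac12h^2u_t^2\theta''(\tau_0)+o(h^2)\}-X_{c,t}(\hat\beta_c-\beta_c),$$
with the remainder uniform over $\mathcal T$. After division by $NTh$, the last term contributes $O_P((NT)^{-1/2})=o_P((NTh)^{-1/2})$. Lemma 5 and (A.1), applied to the other two terms, give
$$\hat\theta(\tau_0)-\theta(\tau_0)=h^2b_h+\frac1{NTh}\sum_t\Phi_tU_t^\top\varepsilon_t+o_P\big(h^2+(NTh)^{-1/2}\big).$$
Lemma 6(i) gives the first limit.

In the stationary case, $\Phi_t=K(u_t)\Gamma(0)^{-1}+o(1)$ uniformly on $\mathcal T$. Hence $b_h\to\frac12\mu_2\theta''(\tau_0)$, and the argument used for $\Omega$ gives $V_h\to\nu_0V$ in probability. ∎

**Proof of Theorem 4.1.** Take $\beta=1$ and standard normal errors. Draw the $\rho_t$ independently and uniformly from $\{\pm N^{-1/2}\}$. The law of the data is then a mixture of members of $\mathcal P_1$, all with $\beta=1$.

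Put $\beta'=N/(N-1)$. Since $W^2=I$,
$$Y_t=\beta'x_t+\varepsilon_t',\qquad\varepsilon_t'=\beta'(\rho_tWx_t+\varepsilon_t+\rho_tW\varepsilon_t).$$
We have $E(\varepsilon_t'\mid x_t)=0$ and
$$\operatorname{Var}(\varepsilon_t'\mid x_t)=\beta'^2\{N^{-1}Wx_tx_t^\top W+(1+N^{-1})I\}.$$
For $N\ge4$ this matrix meets the bounds defining $\mathcal P_1$. So the same law also belongs to $\mathcal P_1$ with $\rho_t\equiv0$ and slope $\beta'$.

As $\beta'-1>1/N$, the events $|\hat\beta-1|<1/(2N)$ and $|\hat\beta-\beta'|<1/(2N)$ are disjoint. One of them has probability at most $1/2$. ∎

**Proof of Theorem 4.2.** We show that the information for $\beta$ is zero, in the manner of Chamberlain (1986). Throughout, $N$ is fixed.

Let $f$ be the $t_3$ density and let $\mathcal R\subset[0,1/2]$ have $N^2$ points. Under $P_0$, let $\rho$ be uniform on $\mathcal R$, let $x$ be uniform on $\{\pm1\}^N$, and let $\zeta$ have density $f^{\otimes N}$, all independently. One period yields the observation $O=(x,y)$, where $y=(I-\rho W)^{-1}(x+\zeta)$.

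*Step 1: two perturbations.* Changing $\beta$ from 1 to $1+\eta$ shifts $\zeta$ by $\eta x$. The first two derivatives of $\log f$ are bounded. So the likelihood ratio is $1+\eta\dot l+O(\eta^2)$ uniformly, where $\dot l=-\sum_ix_if'(\zeta_i)/f(\zeta_i)$.

Let $\mathcal G$ be the linear span of the centered functions of $\rho$ and the functions
$$1\{\rho=\rho_0,x=x_0\}\prod_{i=1}^N\frac{\psi_i''(\zeta_i)}{f(\zeta_i)},\qquad\psi_i\in C_c^\infty(\mathbb R).$$
Take $\phi\in\mathcal G$ and a small $\eta>0$. Then $(1+\eta\phi)P_0$ is a probability law under which $x$ is uniform and independent of $\rho$.

Given $(\rho,x)$, the density of $\zeta$ under this law has the form
$$f^{\otimes N}(\zeta)\Big\{1+\eta'\sum_{l=1}^n\prod_ih_{li}(\zeta_i)\Big\},\qquad0<\eta'=O(\eta).$$
Each $h_{li}$ is bounded and satisfies $\int h_{li}(u)f(u)\,du=\int uh_{li}(u)f(u)\,du=0$. This density is the average, over $l$ and over sign vectors $\sigma$ with $\prod_i\sigma_i=1$, of the product densities
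$$\prod_if(\zeta_i)\{1+\sigma_i(n\eta')^{1/N}h_{li}(\zeta_i)\}.$$
For small $\eta$, each factor is a centered density lying between $f/2$ and $2f$.

The mixing labels $(l,\sigma)$ can be drawn in advance for every possible value of $x$. Thus $T$ independent observations from this law form a mixture of members of $\mathcal P_2$ with $\beta=1$.

*Step 2: $E(\dot l\mid O)$ lies in the $L^2(P_0)$-closure of $\{E(\phi\mid O):\phi\in\mathcal G\}$.* Let $g(x,y)\in L^2(P_0)$ satisfy $Eg\phi=0$ for all $\phi\in\mathcal G$. We must show $Eg\dot l=0$.

Fix $x$. Since $f$ has polynomial tails, $g(x,\cdot)$ is a tempered distribution. We have
$$(I-\rho W)^{-1}e_i=\frac{d_i(\rho)}{1-\rho^N},\qquad d_i(\rho)=\sum_{l=0}^{N-1}\rho^le_{i+l}.$$
Products of univariate test functions span a dense set of test functions. Orthogonality to $\mathcal G$ therefore gives, in the sense of distributions,
$$\prod_i\{d_i(\rho)^\top\nabla_y\}^2g=0\qquad\text{for every }\rho\in\mathcal R.$$

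For real $\omega\ne0$, $\prod_i\omega^\top d_i(\rho)$ is a nonzero polynomial in $\rho$ of degree below $N^2$. It cannot vanish on all of $\mathcal R$. So the Fourier transform of $g(x,\cdot)$ is supported at the origin, and $g(x,\cdot)$ is a polynomial.

The $t_3$ law has no fourth moment. Square integrability thus forces $g$ to have degree at most one in each $\zeta_i$, for each $\rho\in\mathcal R$. Its Hessian $B$ in $y$ therefore satisfies $d_i(\rho)^\top Bd_i(\rho)=0$ on $\mathcal R$, and hence identically in $\rho$. For $n<N$, the coefficient of $\rho^n$ gives
$$\sum_{l=0}^nB_{i+l,\,i+n-l}=0.$$
By symmetry of $B$ and induction on $n$, $B_{i,i+n}=0$ for all $i$ and $n$. Hence $g=a(x)^\top y+a_0(x)$.

Orthogonality to the centered functions of $\rho$ makes $\varphi(\rho)=E_x\{a(x)^\top(I-\rho W)^{-1}x\}$ constant on $\mathcal R$. But $(1-\rho^N)\varphi(\rho)$ is a polynomial of degree below $N$, so the constant is zero. Finally, $E(\dot l\mid\rho,x)=0$ and $E(\zeta\dot l\mid\rho,x)=x$. Therefore $Eg\dot l=E\varphi(\rho)=0$.

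*Step 3: testing.* Given $\epsilon>0$, choose $\phi\in\mathcal G$ with $\|E(\dot l-\phi\mid O)\|_{L^2}\le\epsilon$. Put $\eta=2K_0/\sqrt{NT}$. The two laws of $O$ from Step 1 have $\chi^2$ divergence at most $4\eta^2\epsilon^2+O(\eta^4)$.

The divergence between their $T$-fold products therefore has limit superior at most $\exp(16K_0^2\epsilon^2/N)-1$. Their total variation distance can thus be made arbitrarily small. The products are mixtures over $\mathcal P_2$ with slopes $1$ and $1+\eta$. The events $\sqrt{NT}|\hat\beta-\beta|<K_0$ for these two slopes are disjoint, which proves the claim. ∎
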